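# Multifractality of delocalized eigenstates in Rosenzweig–Porter models with i.i.d. hoppings: an arbitrary spectrum for q > 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We study real symmetric $N\times N$ matrices with independent entries and a bandwidth of order one. The diagonal entries have a fixed bounded density. The hoppings have a common symmetric law, which may depend on $N$. It has been argued that such matrices cannot have a multifractal phase. We prove that they can. For an explicit class of laws with $O(\ln N)$ strong hoppings per site, and a diagonal density that is locally bounded below, we compute the fractal dimensions $D(q)$ of all but $o(N)$ eigenstates. They equal $1$ for $0<q<1$. For $q>1$, every spectrum that a sequence of unit vectors can have is obtained for a suitable law. Examples include a truncated parabolic spectrum and the mixed phase $D(1/2)>0$, $D(2)=0$. In the other direction, consider any law whose mean number of resonances passes from $o(1/\ln N)$ to much more than $\ln^2N$ at a single energy scale $N^{-\gamma+o(1)}$. We prove that all but $o(N)$ eigenstates then have $D(q)=1-\gamma$ for $q\ge 1/2$.

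## I. Introduction

The debate on non-ergodic delocalized states near many-body localization has created a demand for simple random matrices whose eigenstates are multifractal throughout a phase. The Generalized-Rosenzweig-Porter (GRP) model [1] has a non-ergodic delocalized phase, now well understood rigorously for light-tailed hoppings [2–5]. Its eigenstates are only fractal, however: $D(q)$ is constant for $q>1/2$.

Monthus [6] replaced the hoppings by Lévy variables of index $1<\mu<2$. Her Wigner–Weisskopf analysis predicted a non-constant $D(q)$, with $D(1/2)>0$ and $D(2)=0$. This would realize the mixed phase that Cizeau and Bouchaud [7] had proposed for Lévy matrices, and that rigorous delocalization results [8,9] do not support in that range of $\mu$. Log-normal hoppings were later introduced with a similar aim [10]. Biroli and Tarzia [11] disputed the dimensions of [6], but still predicted $D(\infty)<D(1)$. Kutlin and Khaymovich [12] then argued that no ensemble with regular diagonal disorder and i.i.d. hoppings has a multifractal phase. On the other hand, numerics [13] and a cavity calculation [14] indicate anomalous high moments on weighted random graphs of bounded mean degree. Baron and Rogers [14] attribute these to sites with unusually small broadening and obtain $D(q)=1/(q-1)$ for $q\ge2$. The arguments of [6,10–14] are not rigorous.

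Here we prove that i.i.d. hoppings do produce a multifractal phase, and we compute its spectrum (Theorem 1). The mechanism is that of [14], in a regime with $O(\ln N)$ strong bonds per site. There $D(q)=1$ for $q<1$, while the spectrum for $q>1$ is arbitrary (Theorem 2). This disproves the general claim of [12] and realizes the mixed phase as formulated in [6]. We also prove that the conclusion of [12] holds for every hopping law outside a logarithmic window (Theorem 3). The dimensions refer to all but $o(N)$ eigenstates, and the precise assumptions are in Section II.

Section III collects resolvent estimates. Section IV bounds the spreading of eigenstates from above. Sections V and VI bound the broadenings and the individual weights from below. These tools are applied to the multifractal phase in Section VII and to the monofractal phase in Section VIII. Section IX concludes.

## II. Models and notations

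### A. Rosenzweig–Porter matrices with a general hopping law

The matrix $H$ is real symmetric, with independent entries on and above the diagonal. The $H_{jj}$ have a bounded density $\rho$ that does not depend on $N$. The bonds $H_{ij}$, $i<j$, are copies of a symmetric random variable $h$, whose law may depend on $N$. We define

$$n(r)=N\,\mathbb P(|h|>r),\qquad \Lambda(s)=N\,\mathbb E\big[1-e^{-h^2/s}\big].\tag{1}$$

The non-increasing function $\Lambda(s)$ is a smooth version of $n(\sqrt s)$, and

$$\Lambda(s)\le N\,\mathbb E\min(h^2/s,1)\le2\Lambda(s).\tag{2}$$

Throughout the paper we assume that the bandwidth is of order one, in the sense that

$$\lim_{s\to\infty}\limsup_{N\to\infty}\Lambda(s)=0 .\tag{3}$$

For $0<t\le1$, set

$$\Phi(t)=t\,\Lambda(t^2),\qquad \Psi(t)=N\,\mathbb E\min\big(h^2/t,\ |h|,\ 1\big).\tag{4}$$

Thus $\Phi(t)$ measures the number of resonances of a site at the energy scale $t$, and $\Psi(t)$ the number at all scales between $t$ and $1$.

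### B. Fractal dimensions of typical eigenstates

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues and $\psi_k$ the real unit eigenvectors. Let $(\lambda,\psi)=(\lambda_k,\psi_k)$, where $k$ is uniform and independent of $H$. A property holds *typically* if its probability tends to one. For $q>0$, the exponents are defined by

$$\sum_j|\psi(j)|^{2q}=N^{-\tau(q)+o(1)},\qquad D(q)=\frac{\tau(q)}{q-1}\quad(q\neq1),\tag{5}$$

where $o(1)$ tends to zero in probability. The large weights are counted by

$$\mathcal N(y)=\#\{j:\ \psi(j)^2\ge N^{y-1}\}.\tag{6}$$

A function $\tau$ on $[1,\infty)$ is called *admissible* if it is concave, $\tau(1)=0$, $\tau(q)\le q-1$, and $\tau(q)/q$ is non-decreasing. By Hölder's inequality and the monotonicity of $\ell^p$ norms, the exponents of any sequence of unit vectors in $\mathbb R^N$ are admissible when they exist.

### C. Statement of the results

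**Theorem 1.** Assume that $\rho$ has a positive lower bound on every compact set. Assume also that, for some $y_*\in(0,1]$:

- **(a)** $\Phi(t)\to\infty$ for some $t=t_N\le1$ with $t_N=N^{-o(1)}$.
- **(b)** $\Lambda(N^{-y})/\ln N$ tends to a finite continuous function $B(y)$ on $(0,y_*)$, and to $B(y)=+\infty$ on $(y_*,1)$.
- **(c)** $n(N^{-y'/2})-n(N^{-y/2})\to\infty$ whenever $0<y<y'<y_*$.

Let $y_1$ be the supremum of the $y\in(0,y_*)$ with $y+B(y)<1$, and $y_1=0$ if there is none. Then, for each fixed $y$, typically

$$\mathcal N(y)=N^{1-y-B(y)+o(1)}\quad(0<y<y_1),\qquad \mathcal N(y)=0\quad(y>y_1).\tag{7}$$

Moreover $\tau(q)=q-1$ for $0<q\le1$, and for $q\ge1$

$$\tau(q)=\min\Big\{q-1,\ \inf_{0<y<y_1}\big[(q-1)(1-y)+B(y)\big]\Big\}.\tag{8}$$

In the usual notation, the singularity spectrum is $f(\alpha)=\alpha-B(1-\alpha)$ for $1-y_1<\alpha<1$.

**Theorem 2.** For every admissible $\tau$ there is a sequence of symmetric hopping laws satisfying (3) with the following property. For every $\rho$ as in Theorem 1, the typical eigenstate has exponent $\tau(q)$ for all $q\ge1$, and exponent $q-1$ for $0<q<1$.

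**Theorem 3.** Let $\rho$ be any bounded density. Assume that for some $\gamma\in[0,1]$

$$\Psi(N^{-x})\ln N\to0\quad(0\le x<\gamma),\qquad \frac{\Psi(N^{-x})}{\ln^2N}\to\infty\quad(\gamma<x\le1).\tag{9}$$

Then

$$\tau(q)=(1-\gamma)(q-1)\qquad\text{for }q\ge\tfrac12,\tag{10}$$

and, if $\gamma<1$,

$$\tau(q)=(1+\gamma)q-1\qquad\text{for }0<q\le\tfrac12.\tag{11}$$

Suppose in addition that $0<\gamma<1$ and that $\rho$ has a positive lower bound near a compact interval $I$. Then for all $\epsilon,A>0$, with probability $1-O(N^{-A})$, every eigenvector with eigenvalue in $I$ satisfies $\|\psi_k\|_\infty^2\le N^{\gamma-1+\epsilon}$.

Since $\Psi$ is monotone, hypothesis (9) can fail, up to passing to a subsequence, in only one way: $\Psi(N^{-x})$ stays between $c/\ln N$ and $C\ln^2N$ on a whole interval of $x$. The ensembles of Theorem 1 lie in this window.

### D. Physical picture

In the Wigner–Weisskopf picture, a site of broadening $\Gamma_j$ is resonant with probability $\Gamma_j$, and then carries the weight $1/(N\Gamma_j)$. Large weights therefore come from small broadenings. Under (a), most sites have $\Gamma_j=N^{-o(1)}$. A site has $\Gamma_j\lesssim N^{-y}$ when it has no bond above $N^{-y/2}$, which happens with probability $N^{-B(y)}$. This suggests (7). The proofs below do not use this approximation.

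## III. Local broadenings and typical energies

The constants $c,C>0$ do not depend on $N$. For $z=E+i\eta$ with $1/N\le\eta\le2$, put

$$G=(H-z)^{-1},\qquad a_j=\operatorname{Im}G_{jj},\qquad \bar a=\frac1N\sum_ja_j,\qquad Q=\frac1N\sum_k\frac1{|\lambda_k-z|}.$$

A superscript $(j)$ refers to the minor without site $j$, with $G^{(j)}_{jj}=0$ and the normalization $1/N$ unchanged. A minor is a matrix of the same type, so results proved for $H$ also apply to it.

Let $h_j$ be the vector of bonds of site $j$. The Schur formula reads

$$G_{jj}=\frac1{H_{jj}-z-\Sigma_j},\qquad \Sigma_j=\langle h_j,G^{(j)}h_j\rangle,\qquad \Gamma_j:=\eta+\operatorname{Im}\Sigma_j.\tag{12}$$

Neither $\Sigma_j$ nor $\Gamma_j$ depends on $H_{jj}$. Writing $\mathbb E_j$ for the average over $H_{jj}$, we get

$$a_j=\Gamma_j|G_{jj}|^2\le1/\Gamma_j,\qquad \mathbb E_ja_j\le C,\qquad \mathbb E_j|G_{jj}|\le C\ln N.\tag{13}$$

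The standard identities

$$G_{jk}^2=G_{jj}\big(G_{kk}-G^{(j)}_{kk}\big),\qquad \sum_k|G_{jk}|^2=a_j/\eta\tag{14}$$

imply

$$\sum_k|a_k-a_k^{(j)}|\le1/\eta.\tag{15}$$

The spectral decomposition gives

$$\psi_k(j)^2\le2\eta\,a_j\ \ \text{if }|\lambda_k-E|\le\eta,\qquad a_j(E+i\eta)\ge\tfrac12a_j(E+2i\eta).\tag{16}$$

By (2) and the symmetry of $h$, every fixed unit vector $\phi$ satisfies

$$\mathbb P(\|h_j\|_\infty^2>s)\le2\Lambda(s),\qquad \mathbb E\big[\langle h_j,\phi\rangle^2;\ \|h_j\|_\infty^2\le s\big]\le2s\Lambda(s)/N.\tag{17}$$

Expanding $\Sigma_j$ on the eigenvectors of the minor then gives

$$\mathbb E\big[\,|\Sigma_j|;\ \|h_j\|_\infty^2\le s\ \big|\ H^{(j)}\big]\le2s\Lambda(s)\,Q^{(j)}.\tag{18}$$

Let $\nu(J)$ be the number of eigenvalues in an interval $J$. The Wegner and Minami estimates [15], valid for arbitrary fixed bonds, state that

$$\mathbb E\,\nu(J)\le CN|J|,\qquad \mathbb E\,\nu(J)(\nu(J)-1)\le(CN|J|)^2.\tag{19}$$

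In particular the spectrum is almost surely simple, and $\mathbb EQ\le C\ln N$.

The variable $\lambda$ is tight. Indeed, Jensen's inequality gives

$$\mathbb P(|\lambda|>R)\le2\,\mathbb E\frac{(H^2)_{11}}{(H^2)_{11}+R^2}\le2\,\mathbb E\min(H_{11}^2/R^2,1)+4\Lambda(R^2),$$

and (3) applies. Given $\eta$, let $\hat E$ be the point of $\eta\mathbb Z$ nearest to $\lambda$.

**Lemma 4.** Let $\mathcal B(E)$ be events depending on $H$, with $\sup_{|E|\le R}\mathbb P(\mathcal B(E))\to0$ for every $R$. Then $\mathbb P(\mathcal B(\hat E))\to0$.

*Proof.* Let $J_E$ be the interval of length $\eta$ centred at $E$. Since $N\eta\ge1$, (19) and the Cauchy–Schwarz inequality give $\mathbb E[\nu(J_E);\mathcal B(E)]\le CN\eta\,\mathbb P(\mathcal B(E))^{1/2}$. Sum over $E\in\eta\mathbb Z\cap[-R,R]$, divide by $N$, and use tightness. ∎

## IV. Confinement when resonances are rare

The following is a fractional moment argument in the spirit of [16].

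**Proposition 5.** If $1/N\le t\le1$ and $\Psi(t)\ln N\to0$, then typically $\|\psi\|_1\le\sqrt{Nt}\,\ln^2N$.

*Proof.* Fix $z=E+i/N$. Let $b<\infty$ be the maximum of $\mathbb E\sqrt{a_1}$ over all matrix sizes up to $N$, the laws of the entries being fixed. Consider any one of these sizes.

Let $\mathcal C$ be the component of site $1$ in the graph of bonds of modulus larger than $1$. Since $n(1)\le\Psi(t)\to0$, counting paths gives $\mathbb E|\mathcal C|\le2$. The block Schur formula gives

$$a_1=\langle u,(\eta+\operatorname{Im}\Sigma)u\rangle,\qquad u=(G_{k1})_{k\in\mathcal C},\qquad \Sigma=H_{\mathcal C\mathcal C^c}\,G^{(\mathcal C)}H_{\mathcal C^c\mathcal C}.$$

By the triangle inequality for this positive form,

$$\sqrt{a_1}\le\sum_{k\in\mathcal C}|G_{k1}|\sqrt{\eta+\operatorname{Im}\Sigma_{kk}}.$$

By (14), $|G_{k1}|\le|G_{11}|+|G_{kk}|+|G^{(1)}_{kk}|$. By (13), its average over the diagonal entries in $\mathcal C$ is at most $C\ln N$. The matrix $\Sigma$ does not depend on these entries.

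Given $\mathcal C$, the minor $H^{(\mathcal C)}$ keeps its law. The bonds leaving $\mathcal C$ are independent copies of $h$ conditioned on $|h|\le1$, an event of probability at least $1/2$. Average their signs using Jensen's inequality. Then use Jensen's inequality and (13) for the bonds below $t$, and subadditivity of the square root for the others. Conditionally on $\mathcal C$, this gives

$$\begin{aligned}\mathbb E\sqrt{\eta+\operatorname{Im}\Sigma_{kk}}&\le\mathbb E\Big(\eta+\sum_{l\notin\mathcal C}H_{kl}^2a_l^{(\mathcal C)}\Big)^{1/2}\\&\le\big(\eta+CN\,\mathbb E[h^2;|h|\le t]\big)^{1/2}+2bN\,\mathbb E[|h|;t<|h|\le1]\\&\le C\sqrt t+2\Psi(t)\,b .\end{aligned}$$

Hence $b\le C\ln N\,(\sqrt t+\Psi(t)b)$, and so $b\le C\sqrt t\ln N$.

By (16), $\|\psi\|_1\le\sqrt{2/N}\sum_j\sqrt{a_j}$ at $E=\hat E$. Markov's inequality and Lemma 4 conclude the proof. ∎

## V. Self-consistent lower bound on the broadenings

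### A. Probability of a small broadening

Let $h'$ be an independent copy of $h$. Define

$$F_M=\frac1N\sum_k\min(a_k,M),\qquad W(s)=\frac N2\,\mathbb E\big[1-e^{-(h-h')^2/s}\big].$$

By (15), $|F_M-F_M^{(j)}|\le1/(N\eta)$.

**Lemma 6.** For $s,M>0$ and $0<\delta\le1/44$,

$$W(s)\ge\Lambda(s)\max\big\{\tfrac14,\ 1-22\Lambda(s)/N\big\},\tag{20}$$

$$\mathbb P\big(\Gamma_j\le s\mid H^{(j)}\big)\le\exp\Big(1-(1-22\delta)\,F_M^{(j)}\min\Big\{\frac{W(s/M)}M,\ \delta N\eta\Big\}\Big).\tag{21}$$

The proof combines the Gaussian linearization used for Lévy matrices in [8] with the geometric Brascamp–Lieb inequality [17]. The latter was applied to small ball probabilities in [18], and we use its Gaussian form. Let $\zeta$ be a standard Gaussian vector and $\xi$ a standard Gaussian number. If unit vectors $u_k$ and numbers $c_k>0$ satisfy $\sum_kc_ku_ku_k^T\le1$, then for all functions $f_k\ge0$

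$$\mathbb E\prod_kf_k(\langle u_k,\zeta\rangle)^{c_k}\le\prod_k\big(\mathbb Ef_k(\xi)\big)^{c_k}.$$

(The usual statement has $\sum_kc_ku_ku_k^T=1$. One reduces to it by adding vectors with $f_k=1$.)

*Proof.* For any random variable $\Delta$, the function $X(\xi)=\mathbb E_\Delta[1-\cos(\sqrt2\,\xi\Delta)]$ has mean $\mathbb EX=\mathbb E[1-e^{-\Delta^2}]$. Since $1-\cos x\le\min(2,x^2/2)$, we have $0\le X\le2(2+\xi^2)\,\mathbb EX$. Therefore

$$\mathbb EX^2\le44\,(\mathbb EX)^2.\tag{22}$$

Let $\hat p$ be the characteristic function of $h$, and set

$$Y(x)=\tfrac12\big(1-\hat p(x)^2\big)=\tfrac12\mathbb E\big[1-\cos x(h-h')\big].$$

Then $|\hat p|\le e^{-Y}$ and $\mathbb E\,Y(\sqrt{2/s}\,\xi)=W(s)/N$. Writing $Y=(1-\hat p)-(1-\hat p)^2/2$ and using (22) gives the second bound in (20). The first holds because, given $h$, we have $|h-h'|\ge|h|$ with probability at least $1/2$.

Now fix the minor and let $A=\operatorname{Im}G^{(j)}$, so that $0<A\le1/\eta$. Take $c_k=\eta A_{kk}$ and $u_k=A^{1/2}e_k/\sqrt{A_{kk}}$. Then $\sum_kc_ku_ku_k^T=\eta A\le1$. With $Y_k=Y(\sqrt{2A_{kk}/s}\,\xi)$,

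$$\mathbb P(\Gamma_j\le s)\le e\,\mathbb Ee^{-\langle h_j,Ah_j\rangle/s}=e\,\mathbb E\prod_k\hat p\big(\sqrt{2A_{kk}/s}\,\langle u_k,\zeta\rangle\big)\le e\prod_k\big(\mathbb Ee^{-Y_k/c_k}\big)^{c_k}.$$

Let $w_k=\mathbb EY_k=W(s/A_{kk})/N$ and $r=\min(1/c_k,\delta/w_k)$. By (22),

$$\mathbb Ee^{-Y_k/c_k}\le\mathbb Ee^{-rY_k}\le1-rw_k+22r^2w_k^2\le e^{-(1-22\delta)rw_k}.$$

The $k$-th factor is thus at most $\exp[-(1-22\delta)\min(w_k,\delta\eta A_{kk})]$.

The function $x\mapsto\min(W(s/x)/N,\delta\eta x)$ is concave, non-decreasing and vanishes at $0$. It is therefore at least $\min(x,M)/M$ times its value at $M$. Summing over $x=A_{kk}$ proves (21). ∎

From now on, given $t\le1$, we write $F=F_{1/t}$ and $K=\min(\Phi(t),N\eta)$. Taking $s=t$ and $M=1/t$ yields

$$\mathbb P(\Gamma_j\le t\mid H^{(j)})\le e^{1-cKF^{(j)}}.\tag{23}$$

If $\theta K\ge4$, then $F\ge\theta/2$ implies $F^{(j)}\ge\theta/4$. Averaging first over $H_{jj}$, we obtain

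$$\mathbb E\big[1+a_j;\ F\ge\theta/2,\ \Gamma_j\le t\big]\le Ce^{-c\theta K}.\tag{24}$$

### B. Descent towards the level spacing

We now bound $F$ from below by halving $\eta$ repeatedly, as in proofs of local laws [19].

**Proposition 7.** Let $t,\eta\le1$ and $K\to\infty$. Let $\theta\to0$ with $\theta\ge K^{-1/3}$. Then typically $F(\hat E+i\eta)\ge\theta/2$.

*Proof.* Consider the scales $\eta_l=2^l\eta\le2$, $l\ge0$.

(i) *Typically $\bar a(\hat E+i\eta_l)\ge\theta$ for all $l$.* An eigenvalue in $[-R,R]$ for which this fails lies in an interval $J=[\hat E-\eta_l,\hat E+\eta_l]$ with $\nu(J)\le\theta N|J|$, by (16). A finite family of intervals has a subfamily with the same union that covers no point more than twice. There are thus at most $2\theta N(2R+6)=o(N)$ such eigenvalues, and tightness gives the claim.

(ii) *An unlikely event at fixed energy.* At $z=E+i\eta_l$, put

$$U=\bar a-F=\frac1N\sum_j(a_j-1/t)_+,\qquad \chi=\chi_0(8F/\theta)\,\chi_0(4U/\theta).$$

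Here $\chi_0$ equals $0$ below $1$, equals $1$ above $2$, and is linear in between. By (15), $|\chi-\chi^{(j)}|\le12/(\theta N\eta_l)$. Also $a_j>1/t$ implies $\Gamma_j\le t$, and $\chi^{(j)}\ne0$ implies $F^{(j)}>\theta/8$. So (13) and (23) give

$$\frac\theta4\,\mathbb E\chi\le\mathbb E[U\chi]\le\frac1N\sum_j\mathbb E\big[a_j\chi^{(j)};\Gamma_j\le t\big]+\frac C{\theta N\eta_l}\le Ce^{-c\theta K}\,\mathbb E\chi+\frac C{\theta N\eta_l}.$$

Since $e^{-c\theta K}=o(\theta)$, we get $\mathbb E\chi\le C/(\theta^2N\eta_l)$. The sum over $l$ is $O(K^{-1/3})$. By Lemma 4, typically $\chi<1$ at $\hat E+i\eta_l$ for all $l$.

(iii) *Descent.* Work on the events of (i) and (ii). The largest scale exceeds $1$, and there $F=\bar a\ge\theta$. If $F\ge\theta/2$ at scale $\eta_{l+1}$, then $F\ge\theta/4$ at scale $\eta_l$ by (16). If also $F<\theta/2$ at that scale, then $U\ge\theta/2$ and $\chi=1$, which is excluded. ∎

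### C. The maximal weight

**Proposition 8.** If $t\le1$ and $\Phi(t)/\ln N\to\infty$, then typically

$$\|\psi\|_\infty^2\le\frac{2\ln^2N}{Nt}.$$

Suppose moreover that $\Lambda(1)\ln N\to0$ and that $\rho$ has a positive lower bound near a compact interval $I$. Then for every $A$, with probability $1-O(N^{-A})$, the bound holds for all eigenvectors with eigenvalue in $I$.

*Proof.* Take $N\eta=\ln^2N$. Let $\theta\ge K^{-1/3}$ tend to zero so slowly that $\theta K/\ln N\to\infty$. Proposition 7, a union bound on (24) and Lemma 4 show that typically $\Gamma_j>t$ for all $j$ at $\hat E+i\eta$. The first claim follows from (13) and (16).

For the second claim we need a lower bound on $\bar a$ at every energy near $I$. We use a differential inequality of the kind familiar from size-biased couplings [20]. Consider any $\eta\in[\ln^2N/N,2]$. Put $S=N\eta\bar a$ and $L(u)=\mathbb Ee^{uS}$ for $|u|\le1$. Then

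$$L'(u)=\eta\sum_j\mathbb E[a_je^{uS}].$$

By (15), $e^{uS}$ and $e^{uS^{(j)}}$ agree within a factor $e$. So (13) gives $L'\le CN\eta L$, whence $\mathbb P(\bar a\ge C_1)\le e^{-N\eta}$ for some constant $C_1$. Applying this at the scales $2^l\eta$ gives $Q\le C\ln N$ outside an event of probability $2e^{-N\eta}$. By interlacing, $Q^{(j)}\le Q+1$.

Fix a minor with $Q^{(j)}\le C\ln N+1$. By (17) and (18) with $s=1$, we have $\Sigma_j=o(1)$ with probability at least $1/2$. In that case $\mathbb E_ja_j\ge c$. Hence, for some $c_1\in(0,1]$ and all $u\in[-1,0]$,

$$L'(u)\ge c_1N\eta\,\big(L(u)-2e^{-N\eta}\big).$$

Integration gives $L(-1)\le3e^{-c_1N\eta}$. Therefore $\mathbb P(\bar a\le c_1/2)\le3e^{-c_1N\eta/2}$.

Return to $N\eta=\ln^2N$ and take $\theta=c_1/2$. By this estimate and (24), with probability $1-O(N^{-A})$, two statements hold at all grid points near $I$ and all scales $\eta_l$. First, $\bar a\ge\theta$. Second, $F\ge\theta/2$ implies $\Gamma_j>t$ for all $j$, and hence $F=\bar a\ge\theta$. Descending from the largest scale with (16), we obtain $\Gamma_j>t$ for all $j$ at scale $\eta$. ∎

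## VI. Lower bound on individual weights

Fix a site $j$, and let $(\lambda'_l,\phi_l)$ be the ordered eigenpairs of $H^{(j)}$. Put

$$g_l=\langle h_j,\phi_l\rangle^2,\qquad T_l=\sum_{m\ne l}\frac1{|\lambda'_m-\lambda'_l|},\qquad V_l=\sum_{m\ne l}\frac{g_m}{|\lambda'_m-\lambda'_l|}.$$

These quantities do not depend on $H_{jj}$. Let $l(k)$ be the index of an eigenvalue of the minor nearest to $\lambda_k$. By interlacing, $l(k)\in\{k-1,k\}$, so each $l$ serves at most two values of $k$.

**Lemma 9.** If $l=l(k)$ and $g_l>0$, then

$$\frac1{\psi_k(j)^2}\le1+\frac{(|H_{jj}-\lambda_k|+2V_l)^2}{g_l}+4V_lT_l.\tag{25}$$

Moreover, for every $\epsilon>0$, a uniformly chosen $l$ typically satisfies $T_l\le N^{1+\epsilon}$.

*Proof.* If $\psi_k(j)=0$, then $\psi_k$ restricts to $\pm\phi_l$, and row $j$ of the eigenvalue equation forces $g_l=0$. So $\psi_k(j)\ne0$. Projecting the other rows on $\phi_l$ shows that $\lambda_k\ne\lambda'_l$. Solving the eigenvalue equation now gives

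$$H_{jj}-\lambda_k=\sum_m\frac{g_m}{\lambda'_m-\lambda_k},\qquad \frac1{\psi_k(j)^2}=1+\sum_m\frac{g_m}{(\lambda'_m-\lambda_k)^2}.$$

For $m\ne l$ we have $|\lambda'_m-\lambda_k|\ge|\lambda'_m-\lambda'_l|/2$. The first identity therefore gives $g_l/|\lambda'_l-\lambda_k|\le|H_{jj}-\lambda_k|+2V_l$. Inserting this in the second gives (25).

By (19), the expected number of pairs $l\neq m$ with $|\lambda'_l|\le R$ and $|\lambda'_m-\lambda'_l|\le r\le1$ is at most $C_RN^2r$. With probability tending to one, there is no such pair for $r=N^{-3}$. On that event, dyadic summation over $r$ bounds the expectation of $\sum_{|\lambda'_l|\le R}T_l$ by $C_RN^2\ln N$. Markov's inequality and tightness give the last claim. ∎

To bound $g_l$ from below we use Esseen's form of the Kolmogorov–Rogozin inequality [21]. For independent symmetric variables $X_k$ and $\kappa>0$, it gives

$$\mathbb P\Big(\big(\textstyle\sum_kX_k\big)^2\le\kappa\Big)\le C\Big(\sum_k\mathbb E\min(X_k^2/\kappa,1)\Big)^{-1/2}.\tag{26}$$

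**Proposition 10.** Let $t\le1$, $\Phi(t)\to\infty$ and $\epsilon>0$. Then typically at least half of the weights $\psi(j)^2$ exceed $tN^{-1-\epsilon}$.

*Proof.* Take $N\eta=\sqrt{\Phi(t)}=K$ and $\theta=K^{-1/3}$. By (16), the weights above $w=2\eta/t$ add up to at most $2\eta\sum_ja_j1_{\Gamma_j\le t}$, evaluated at $\hat E+i\eta$. At fixed energy, the expectation of this sum on $\{F\ge\theta/2\}$ is at most $CKe^{-c\theta K}\to0$, by (24). By Proposition 7 and Lemma 4, the weights not exceeding $w$ typically add up to at least $1/2$.

Apply this to a uniformly chosen eigenvector $\phi_l$ of $H^{(j)}$. With $\kappa=wt^2\ge t/N$, concavity gives

$$\sum_k\mathbb E_h\min\Big(\frac{h^2\phi_l(k)^2}\kappa,1\Big)\ge\frac1{2w}\,\frac{\Lambda(t^2)}N=\frac{\Phi(t)}{4N\eta}\to\infty .$$

By (26), typically $g_l\ge t/N$. Lemma 9 gives $T_l\le N^{1+\epsilon}$, and then (17) with $s=N^\epsilon$ gives $V_l\le N^{2\epsilon}$, again typically.

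The map $k\mapsto l(k)$ is at most two-to-one, so these bounds also hold for $l(k)$ with $k$ uniform. By tightness, $|H_{jj}-\lambda|\le N^\epsilon$ typically. Now (25) gives $\mathbb P(\psi(j)^2> tN^{-1-5\epsilon})\to1$. This probability does not depend on $j$. Markov's inequality concludes the proof, since $\epsilon$ is arbitrary. ∎

## VII. The multifractal phase

In Sections A to C we assume the hypotheses of Theorem 1, with $t$ as in (a). The function $B$ is non-decreasing, so $y+B(y)$ is strictly increasing on $(0,y_*)$.

### A. Upper bound on the number of large weights

Fix $y\in(0,1)$ and small $\epsilon,\delta>0$. Take $\eta=N^{-1+2\epsilon}$, $M=N^{-\epsilon}$ and $\theta=K^{-1/3}$.

We first show that typically $F_M\ge(1-\delta)M$ at $\hat E+i\eta$. Use (17) and (18) with $s=N^{\epsilon/8}$, together with $\mathbb EQ^{(j)}\le C\ln N$. Uniformly for bounded $E$, they give $|H_{jj}-z-\Sigma_j|\le N^{\epsilon/4}$ with probability tending to one. If also $\Gamma_j>t$, then $a_j\ge tN^{-\epsilon/2}\ge M$. Thus (24) gives

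$$\mathbb P(F\ge\theta/2,\ a_j<M)\to0.$$

Markov's inequality, Lemma 4 and Proposition 7 prove the claim.

On the event $F_M\ge(1-\delta)M$, we have $F_M^{(j)}\ge(1-2\delta)M$ for all $j$. Let $s=2N^{2\epsilon-y}$. By (16), a weight above $N^{y-1}$ requires $a_j\ge1/s$, and hence $\Gamma_j\le s$. At $\hat E+i\eta$ we therefore have

$$\mathcal N(y)\le s\sum_ja_j1_{\Gamma_j\le s}.$$

Note that $s/M\le N^{-(y-4\epsilon)}$ and $N\eta M=N^\epsilon$. By (13) and (21), at fixed energy the expectation of the right side on the above event is at most

$$CsN\exp\Big(-(1-24\delta)\min\big\{W(N^{-(y-4\epsilon)}),\ \delta N^\epsilon\big\}\Big).$$

If $y<y_*$, then (20), (b), Markov's inequality and Lemma 4 give, typically,

$$\mathcal N(y)\le N^{1-y+3\epsilon-(1-24\delta)B(y-4\epsilon)}.$$

If $y>y_*$, the expectation tends to zero for small $\epsilon$. Letting $\epsilon,\delta\to0$ proves the upper bound in (7). It also proves $\mathcal N(y)=0$ for $y>y_1$, because $\mathcal N$ is integer-valued and non-increasing.

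### B. Lower bound from weakly coupled sites

Fix $0<y<y_1$ and a small $\epsilon$ with $y+\epsilon<y_*$. Let $s=N^{-y}$. Call site $j$ *weak* if $\|h_j\|_\infty^2\le s$. We have

$$\Lambda(sN^\epsilon)-2N^{-\epsilon}\Lambda(s)\le n(\sqrt s)\le(1+o(1))\,\Lambda(sN^{-\epsilon}).$$

Since this holds for all small $\epsilon$ and $B$ is continuous, $n(\sqrt s)/\ln N\to B(y)$. A site is therefore weak with probability $p=N^{-B(y)+o(1)}$, and $Nps$ grows as a positive power of $N$.

(i) *Every bounded energy has many resonant weak sites.* Two given sites are both weak with probability $p^2(1+o(1))$. By Chebyshev's inequality, there are at least $Np/2$ weak sites with probability tending to one. Their diagonal entries are independent of the bonds. Apply the Chernoff bound on each interval of a grid of mesh $s$, using the lower bound on $\rho$. With probability tending to one, every $E\in[-R,R]$ then has at least $c_RNps$ weak sites with $|H_{jj}-E|\le s$.

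(ii) *Most of these sites carry a large weight.* Condition on $j$ being weak. The minor keeps its law, and the entries of $h_j$ are independent copies of $h$ conditioned on $h^2\le s$. Call $l$ *good* if

$$T_l\le N^{1+\epsilon},\qquad V_l\le sN^{2\epsilon},\qquad g_l\ge sN^{-1-2\epsilon}.$$

A uniformly chosen $l$ is typically good. The first condition is Lemma 9. The second follows from Markov's inequality, because $\mathbb E[g_m\mid H^{(j)}]\le Cs\ln N/N$ by (17) and (b). For the third, Proposition 10 shows that half of the weights of $\phi_l$ typically exceed $N^{-1-\epsilon}$. The sum in (26), with $\kappa=sN^{-1-2\epsilon}$, is then at least

$$\tfrac13\big[n(N^{-(y+\epsilon)/2})-n(N^{-y/2})\big],$$

which diverges by (c).

If $l(k)$ is good and $|\lambda_k-H_{jj}|\le s$, then (25) gives

$$\psi_k(j)^2\ge N^{y-1-7\epsilon}.\tag{27}$$

Say that the pair $(k,j)$ *fails* if $j$ is weak, $|\lambda_k-H_{jj}|\le s$, and $l(k)$ is not good. Consider the eigenvalues $\lambda_k$ in $[H_{jj}-s,H_{jj}+s]$. By interlacing, all except possibly the first and the last have $\lambda'_{l(k)}$ in the same interval. The number of failing $k$ is thus at most

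$$2+2\,\#\{l\text{ not good}:\ |\lambda'_l-H_{jj}|\le s\}.$$

Goodness does not depend on $H_{jj}$. Given that $j$ is weak, the expectation of this number is therefore at most $2+Cs\cdot o(N)=o(Ns)$.

Summing over $j$ and averaging over $k$, the expected number of failing sites for $\psi$ is $o(Nps)$. By (i), Markov's inequality and tightness, (27) typically holds on at least $N^{1-y-B(y)-\epsilon}$ sites. Replacing $y$ by $y+7\epsilon$ and letting $\epsilon\to0$ completes the proof of (7).

### C. The fractal dimensions

Let $q\ge1$. The sum in (5) is always at least $N^{1-q}$. The weights below $N^{\epsilon-1}$ contribute at most $N^{-(q-1)(1-\epsilon)}$. Cut the remaining range of $y$ into finitely many slices of width at most $\epsilon$, apply (7), and let $\epsilon\to0$. This gives (8).

For $0<q<1$, the sum is at most $N^{1-q}$ by concavity, and at least $N^{1-q-o(1)}$ by Proposition 10. This proves Theorem 1. ∎

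### D. Realization of a prescribed spectrum

Let $B$ be continuous, convex and non-decreasing on $[0,y_*]$, with $B(0)=0$. Put $d=\sqrt{\ln N}$. Give $h$ a uniform random sign, and let

$$|h|=\begin{cases}d^{-1/2}&\text{with probability }d/N,\\ N^{-y/2},\ \ 0<y<y_*,&\text{with probability }\big(B'(y)\ln N+d\big)\,dy/N,\\ N^{-y_*/2}&\text{with probability }\ln^2N/N,\\ 0&\text{otherwise.}\end{cases}\tag{28}$$

Since $B'$ is integrable and bounded near $0$, we have $N\,\mathbb Eh^2=O(1)$, which implies (3). Condition (a) holds because $\Phi(d^{-1/2})\ge c\sqrt d$. Condition (b), with this function $B$, follows by dominated convergence. The difference in (c) is at least $d\,(y'-y)$. So Theorem 1 applies.

*Proof of Theorem 2.* Let $\alpha_*=\lim_{q\to\infty}\tau(q)/q\in[0,1]$. Admissibility gives $\tau(q)\le\alpha_*q$, and every supporting slope of $\tau$ at a point $q>1$ lies in $[\alpha_*,1]$.

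If $\alpha_*=1$, then $\tau(q)=q-1$. This is realized by Gaussian bonds of variance $1/N$, by Theorem 3 with $\gamma=0$.

Otherwise, set $y_*=1-\alpha_*$ and

$$B(y)=\sup_{q\ge1}\big[\tau(q)-(q-1)(1-y)\big],\qquad 0\le y\le y_* .$$

This function is convex, non-decreasing and lower semicontinuous, with $B(0)=0$ and $B\le\alpha_*$. Hence it is continuous, and $y+B(y)<1$ for $y<y_*$. So $y_1=y_*$.

For the law (28), formula (8) gives the exponent

$$\min_{0\le y\le y_*}\big[(q-1)(1-y)+B(y)\big].$$

This is at least $\tau(q)$ by the definition of $B$. For $q>1$, equality is attained when $1-y$ is a supporting slope of $\tau$ at $q$. ∎

### E. Examples

(i) *Parabolic spectrum.* Take $B(y)=\kappa y^2$ with $\kappa>0$, and $y_*=1$, in (28). Then $y_1+\kappa y_1^2=1$, and

$$D(q)=1-\frac{q-1}{4\kappa}\quad(1<q\le1+2\kappa y_1),\qquad D(q)=\frac{q(1-y_1)}{q-1}\quad(q\ge1+2\kappa y_1).$$

(ii) *Mixed phase.* Take $B=0$ and $y_*=1$. Then $D(q)=1$ for $q<1$ and $D(q)=0$ for $q>1$. The same typical eigenvector has $\|\psi\|_1=N^{1/2-o(1)}$ and $\sum_j\psi(j)^4=N^{-o(1)}$.

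(iii) *Lévy tail of vanishing index.* Fix $b,\kappa>0$, and let $t=(\ln N)^{-1/2}$ and $\mu=\kappa/\ln N$. Define the law by

$$n(r)=\min\{N,\ b\,(t/r)^\mu\ln N\}\quad(r<t),\qquad n(r)=0\quad(r\ge t).$$

Then $N\,\mathbb Eh^2=O(1)$ and $\Phi(t)\ge c\sqrt{\ln N}$. The formula $\Lambda(s)=\int_0^\infty e^{-u}n(\sqrt{su})\,du$ gives $B(y)=be^{\kappa y/2}$ with $y_*=1$, and (c) is immediate. Hence

$$f(\alpha)=\alpha-b\,e^{\kappa(1-\alpha)/2}$$

wherever this is positive and $\alpha<1$. The whole region $b<1$ is multifractal, while $D(q)\equiv1$ for $b\ge1$.

## VIII. The monofractal phase

### A. Proof of Theorem 3

Put $D=1-\gamma$. Proposition 5, with $t=N^{-x}$ and $x\uparrow\gamma$, gives typically

$$\|\psi\|_1^2\le N^{D+o(1)}.\tag{29}$$

For $\gamma=0$ this bound is trivial.

Now let $x>\gamma$. Let $t$ range over the $O(\ln N)$ values $\min(2^lN^{-x},1)$, $l\ge0$. Then

$$\min(h^2N^x,|h|,1)\le2\sum_t\min(h^2/t,t),$$

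so that $\Psi(N^{-x})\le4\sum_t\Phi(t)$. By (9), some $t=t_N\ge N^{-x}$ satisfies $\Phi(t)/\ln N\to\infty$. Proposition 8, with $x\downarrow\gamma$, gives typically

$$\|\psi\|_\infty^2\le N^{-D+o(1)}.\tag{30}$$

For $\gamma=1$ this bound is trivial. If $0<\gamma<1$, then $\Lambda(1)\le\Psi(1)=o(1/\ln N)$, so Proposition 8 also gives the last assertion of the theorem.

For $q\ge1/2$,

$$\sum_j|\psi(j)|^{2q}\le\|\psi\|_1\|\psi\|_\infty^{2q-1}\le N^{-D(q-1)+o(1)}.$$

Conversely, by (29), the sites with $|\psi(j)|\le N^{-D/2-\epsilon}$ carry total weight $o(1)$. By (30), there are at least $N^{D-o(1)}$ other sites. This proves (10).

For $q\le1/2$, Hölder's inequality gives

$$\sum_j|\psi(j)|^{2q}\le N^{1-2q}\|\psi\|_1^{2q}\le N^{1-(1+\gamma)q+o(1)}.$$

If $\gamma<1$, Proposition 10 with the above $t$ shows that half of the weights exceed $N^{-1-x-\epsilon}$. Letting $x\downarrow\gamma$ and $\epsilon\to0$ proves (11). ∎

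### B. Lévy and log-normal hoppings

In the Lévy-GRP model [6], $h=N^{-a}v$ with $\mathbb P(|v|>u)=u^{-\mu}$ for $u\ge1$. Let $1<\mu<2$ and $a\ge1/\mu$. Then (3) holds, and $\Psi(t)$ is of order $N^{1-a\mu}\max(t,N^{-a})^{1-\mu}$. Theorem 3 gives

$$\gamma=\min\Big\{1,\frac{a\mu-1}{\mu-1}\Big\},\qquad D(q)=\frac{\mu\,(1-a)_+}{\mu-1}\quad(q\ge\tfrac12).$$

The broadening exponent and the phase boundaries agree with [6], and the dimension is the one predicted in [11,12]. In the non-ergodic phase, $D(q)$ neither vanishes for $q>\mu/2$, as proposed in [6], nor decreases at large $q$, as proposed in [11]. By the last assertion of Theorem 3, rare bulk eigenstates cannot restore either effect in the averaged moments.

In the log-normal model [10], $\ln|h|$ is Gaussian with mean $-a\ln N$ and variance $pa\ln N$. Laplace's method gives $\Psi(N^{-x})=N^{\varphi(x)+o(1)}$, where

$$\varphi(x)=\max_u\Big[1-\frac{(u-a)^2}{2pa}-\max(2u-x,u,0)\Big].$$

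This function increases strictly up to $x=a(1-p)_+$ and is constant afterwards. Theorem 3 therefore applies whenever $\varphi(0)<0$ and the final constant is not zero.

## IX. Conclusions

Independent, identically distributed hoppings and a regular diagonal disorder are compatible with a multifractal delocalized phase. Under the hypotheses of Theorem 1, its spectrum is determined by the probability that a site has no bond above a given scale, and for $q>1$ every admissible spectrum occurs. Under hypothesis (9), broad hopping distributions give only the fractal spectrum of the Gaussian model.

Three limitations remain. Our multifractal eigenstates have $D(q)=1$ for $q<1$, and we do not know whether i.i.d. hoppings allow a multifractal phase with $0<D(1/2)<1$. The mixed phase is established at the level of exponents, so we do not claim that the inverse participation ratio stays bounded away from zero. Finally, Theorem 1 covers only part of the logarithmic window excluded by (9), which also contains the Anderson transition on sparse random graphs.
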